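\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\sT}{\mathsf{T}}
\newcommand{\sIn}{s_{\mathrm{in}}}
\newcommand{\sOut}{s_{\mathrm{out}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bu}{\mathbf{u}}

\begin{document}

\title{The Restricted Isometry Threshold of\\ List Regression Error-Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that an estimate of the support of an $m$-sparse signal misses $e$ true features. The LiRE module of Mehrabi and Tchamkerten repairs such an estimate by testing each entry against a list of $\ell$ candidates. Its known guarantee requires $\ell\le\max\{e,1\}$, noiseless measurements, and a restricted isometry constant of order $e^{-1/2}$, the same order as for Orthogonal Matching Pursuit with partial support information. Can the list do better?

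We show that one pass of the unmodified algorithm, with any list size, corrects up to $e$ errors if the restricted isometry constant is at most $1/(3+\sqrt{(e+1-\ell)_+}+(2e)^{1/4})$. For $\ell\ge e$ this is of order $e^{-1/4}$. The underlying theorem contains the earlier one and tolerates noise. We then determine the threshold for one-pass correction up to a factor $1+o(1)$ as $e\to\infty$, uniformly in $m$ and $\ell$. Finally, we show that for $\ell\ge e$ no number of passes improves the exponent $1/4$.
\end{abstract}

\begin{IEEEkeywords}
Compressed sensing, error-correction, greedy algorithms, restricted isometry property, support recovery
\end{IEEEkeywords}

\section{Introduction}

Let $x^*\in\mathbb{R}^d$ be a nonzero signal whose support $s^*$ has at most $m$ elements, observed through
\begin{equation}\label{model}
y=\Phi x^*+z ,
\end{equation}
where $\Phi\in\mathbb{R}^{n\times d}$ is known and $z$ is noise. A baseline algorithm has produced an estimate $\sIn$ that misses $e$ elements of $s^*$. Mehrabi and Tchamkerten \cite{MT} proposed List Regression Error-correction (LiRE) to retrieve them. LiRE deletes one entry of the estimate at a time and lists the $\ell$ features most correlated with the residual. It then fills the vacancy with the listed feature that has the largest regression coefficient.

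The main theorem of \cite{MT} guarantees success when $z=0$, $\ell\le\max\{e,1\}$, and a Restricted Isometry Property (RIP) constant of $\Phi$ is below approximately $(1+\sqrt{\ell/e})/\sqrt{2e}$. In this bound the list is worth a factor of at most two. How much is it really worth?

We show that the RIP threshold of one pass is of order
\[
\frac{1}{\sqrt{(e+1-\ell)_+}+e^{1/4}} .
\]
Hence, at a given RIP constant $\delta$, LiRE with a long list corrects order $\delta^{-4}$ errors, where \cite{MT} guarantees order $\delta^{-2}$. The results are as follows.
\begin{itemize}
\item Theorem~\ref{thm1} gives an explicit sufficient condition. It applies to every list size, needs only an upper bound on the number of errors, and allows noise. It contains \cite[Theorem~1]{MT}, with the same RIP order. Relaxing the restriction on $\ell$ and handling noise were both posed as problems in \cite{MT}.
\item Theorem~\ref{thm2} gives the threshold, including its leading constant, for every list size. For example, it is asymptotic to $(2\sqrt2-2)^{1/2}e^{-1/4}$ for $\ell=e$, and to $\sqrt2\,e^{-1/4}$ when $\ell/e\to\infty$.
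\item Theorem~\ref{thm3} exhibits wrong estimates that LiRE never changes, at RIP constant at most $2.5\min\{e,\ell\}^{-1/4}$. For $\ell\ge e$, repeated passes therefore gain at most a constant factor.
\item For a fixed support and a Gaussian design, $m+O(e^{3/2}\log d)$ measurements suffice to correct any $e$ errors (Corollary~\ref{cor3}).
\end{itemize}

\subsection{Related works}

Orthogonal Matching Pursuit (OMP) recovers every $m$-sparse signal in $m$ steps under the sharp condition $\delta_{m+1}<1/\sqrt{m+1}$ \cite{Mo,Wen}. Apart from \cite{MT}, the closest result is due to Ge and Chen \cite{GC}. If OMP starts from a prior support that misses $e$ true features and contains $b$ wrong ones, it finds the missing features in $e$ steps when $\delta_{m+b+1}<1/\sqrt{e+1}$, and this is sharp. They also treat noise. For $\ell=1$ a step of LiRE is a step of OMP, so that case is essentially covered by their work. Our contribution concerns longer lists.

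Selecting a single feature by regression on a list goes back at least to Chatterjee \emph{et al.} \cite{CSVS}. Generalized OMP \cite{gOMP} also forms a list but keeps all of it. Its RIP analyses \cite{CG,WZLT} show that the list contains a true feature, whereas LiRE must identify one.

Several algorithms succeed under a RIP constant that does not depend on the sparsity, among them Basis Pursuit \cite{CT}, CoSaMP \cite{NT}, Subspace Pursuit \cite{DM}, and OMP with replacement \cite{JTD}. We do not claim this for LiRE. Theorem~\ref{thm2} shows that it is false for one pass, which cannot afford a single wrong selection when $|s^*|=m$.

Some of our tools are borrowed. The analyses in \cite{NT,DM} use the facts that a long list misses little of the signal and that the regression error is controlled by the missed part. The proof of Lemma~\ref{lem2}(a) follows an argument of Foucart \cite{Fou}. Inequality \eqref{angle} is Wielandt's inequality, used in this setting by Chang and Wu \cite{CW}. Isometry conditions on projected columns appear in Herzet \emph{et al.} \cite{HSID}. Lemma~\ref{lem4}(a) is a variant of the standard counterexample for OMP \cite{MS,GC}.

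\subsection{Paper organization}

Section~\ref{sec2} recalls LiRE and states the three theorems. Section~\ref{sec3} treats Gaussian designs. Section~\ref{sec4} contains the remaining proofs, and Section~\ref{sec5} lists open questions.

\subsection{Notational conventions}

Features are the elements of $\{1,\dots,d\}$. For a set $S$ of features, $\Phi_S$ is the corresponding column submatrix and $P_S$ is the orthogonal projection onto its range. The vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere. We write $\one_S$ for the indicator vector of $S$, $\bu_S=\one_S/\sqrt{|S|}$, and $\bu_j=\one_{\{j\}}$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the operator norm, $a_+=\max\{a,0\}$, and $x_{\min}=\min_{i\in s^*}|x^*_i|$. The RIP constant $\delta_k$ is the least $\delta$ such that $\bigl|\|\Phi x\|^2-\|x\|^2\bigr|\le\delta\|x\|^2$ whenever $x$ has at most $k$ nonzero entries.

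Throughout, $0\le e\le m$, $1\le\ell\le d-m+1$, and
\[
K=e+1,\qquad D=(K-\ell)_+,\qquad t=\max\{m+e,\ m+\ell-1,\ \ell+e+1\}.
\]
For $\ell\le\max\{e,1\}$, this $t$ is the RIP order used in \cite{MT}. For real $h\ge0$ we set
\[
\mu(h)=\begin{cases}1&\text{if }\ell\le K,\\ h/(h+\ell-K)&\text{if }\ell>K.\end{cases}
\]

\section{List Regression Error-Correction (LiRE)}\label{sec2}

The algorithm is that of \cite{MT}, so its cost is unchanged. It pads $\sIn$ with arbitrary features to obtain an array of $m$ distinct features. A \emph{pass} performs the following \emph{step} for $i=1,\dots,m$.
\begin{enumerate}
\item Let $s$ be the current estimate without its $i$th entry. If $(I-P_s)y=0$, stop and return the current estimate.
\item Let $L$ consist of the $\ell$ features outside $s$ whose columns have the largest absolute inner products with $(I-P_s)y$.
\item Regress $y$ on the columns in $s\cup L$. Among the features of $L$, let $j$ have the coefficient of largest magnitude.
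\item Write $j$ in position $i$.
\end{enumerate}
The final estimate is $\sOut$. Our guarantees and our counterexamples hold for every way of breaking ties.

\subsection{Sufficient conditions for error-correction}

For $0<\gamma<1$ define the increasing function
\begin{equation}\label{Gamma}
\Gamma(\gamma)=\frac{\gamma}{\sqrt{1-\gamma^2}}\Bigl((1+\gamma)\sqrt D+\sqrt{2+2e\gamma^2}\Bigr).
\end{equation}

\begin{theorem}\label{thm1}
In the model \eqref{model}, let $|\sIn|\le m$ and $|s^*\setminus\sIn|\le e$. Suppose that $\delta_t\le\delta$ for some $\delta\in(0,1/2)$, and let $\Gamma=\Gamma(\delta/(1-\delta))$. If
\begin{equation}\label{cond}
\Gamma<1\qquad\text{and}\qquad \|z\|<\tfrac12(1-2\delta)^{3/2}(1-\Gamma)\,x_{\min},
\end{equation}
then one pass of LiRE with list size $\ell$ returns $\sOut\supseteq s^*$ with $|\sOut|=m$.
\end{theorem}

The exponent $1/4$ has a simple explanation. Let $x$ be the part of the signal outside $s$. A long list misses a part of $x$ of norm $O(\delta\|x\|)$. Only this missed part perturbs the regression, and it does so through a second factor $\delta$. Wrong features therefore receive coefficients of size $O(\delta^2\|x\|)$, while some entry of $x$ has magnitude at least $\|x\|/\sqrt K$.

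\begin{corollary}\label{cor1}
If $z=0$, one pass of LiRE corrects up to $e$ errors whenever
\[
\delta_t\le\frac{1}{3+\sqrt{(e+1-\ell)_+}+(2e)^{1/4}} .
\]
\end{corollary}

\begin{proof}
Let $q=(2e)^{1/4}$ and $R=2+\sqrt D+q$. For $\delta=1/(R+1)$ we have $\delta/(1-\delta)=1/R$, so it suffices to show $\Gamma(1/R)<1$. Since $q\le R$,
\[
\sqrt{R^2-1}\;\Gamma(1/R)\le\sqrt D+\sqrt D/R+\sqrt{2+q^2}.
\]
If $D=0$, we conclude from $2+q^2<R^2-1$. If $D\ge1$, then $q\ge1$ and $R\ge4$. Hence $\sqrt{2+q^2}\le q+3/4$, and the right-hand side is less than $R-1/4<\sqrt{R^2-1}$.
\end{proof}

For instance, take $\ell=m$, a choice that needs no knowledge of $e$. If $\delta_{2m}\le\delta\le1/3$, one pass corrects any number $e<m$ of errors with $e\le(\delta^{-1}-3)^4/2$.

We next compare with \cite[Theorem~1]{MT} at finite parameter values. That theorem assumes $z=0$, exactly $e$ errors, $\ell\le\max\{e,1\}$, $\delta_{\ell+m-1}<1/2$, and two inequalities. With $\delta=\delta_t\in(0,1/2)$, these can be written as
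\begin{equation}\label{old}
a:=\frac{\sqrt{2K}\,\delta(1-\delta^2)}{(1-\delta-\delta^2)(1-2\delta)}\le\frac{2(1-\delta)}{1+2\delta-\delta^2},
\qquad
\sqrt{\frac{\ell}{K}}>\frac{(1+\delta-\delta^2)a-1+\delta}{1-\delta-\delta a}.
\end{equation}

\begin{corollary}\label{cor2}
If $\ell\le\max\{e,1\}$, $0<\delta<1/2$, and \eqref{old} holds, then $\Gamma(\delta/(1-\delta))<1$. Hence Theorem~\ref{thm1} contains \cite[Theorem~1]{MT}.
\end{corollary}

\begin{example}[LiRE as a standalone algorithm]
Take $e=\ell=m$ and $z=0$. By Corollary~\ref{cor1}, one pass recovers the support from any initialization if
\[
\delta_{2m+1}\le\frac{1}{4+(2m)^{1/4}}.
\]
The inequality $\delta_{ab}\le b\,\delta_{2a}$ for positive integers $a,b$ \cite[Corollary~3.4]{NT} gives $\delta_{2m+1}\le5\delta_{m+1}$ for $m\ge2$. For large $m$ our condition is therefore much weaker than the sharp condition $\delta_{m+1}<1/\sqrt{m+1}$ for $m$ steps of OMP. The standalone condition obtained in \cite{MT} was more restrictive than that of OMP.
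\end{example}

\subsection{Necessary conditions for error-correction}

Let $\delta^*(m,e,\ell)$ be the infimum of $\delta_t$ over all noiseless instances on which one pass can return $\sOut\not\supseteq s^*$. Here an instance consists of dimensions $n\le d$, a matrix with unit-norm columns, an $m$-sparse signal, and an initial estimate that misses at most $e$ true features. For $\rho>0$ define
\begin{align*}
B(\rho,h,\theta)&=\rho\sqrt{K-h}\,\cos\theta+\sqrt{D+\mu(h)\rho^2(K-h)\sin^2\theta},\\
F(\rho)&=\max_{0\le h\le K,\ 0\le\theta\le\pi/2}\ \rho\sin\theta\;B(\rho,h,\theta).
\end{align*}
The function $F$ is continuous and increases from $0$ to $\infty$. Let $\rho_*=\rho_*(e,\ell)$ be the solution of $F(\rho_*)=1$.

\begin{theorem}\label{thm2}
As $e\to\infty$, uniformly in $m\ge e$ and $\ell\ge1$,
\[
\delta^*(m,e,\ell)=(1+o(1))\,\rho_*(e,\ell),\qquad\text{and}\qquad \rho_*(e,\ell)=\Theta\bigl((D+\sqrt e)^{-1/2}\bigr).
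\]
In particular:
\begin{enumerate}
\item[(a)] If $(e-\ell)/\sqrt e\to+\infty$, then $\delta^*\sim(e-\ell)^{-1/2}$.
\item[(b)] If $D=o(\sqrt e)$ and $\ell/e\to\lambda\in[1,\infty]$, then $\delta^*\sim C_\lambda\,e^{-1/4}$, where
\[
C_\lambda^{-2}=\frac12\sup_{0<\alpha<1}\sqrt{1-\alpha}\left(\sqrt{\frac{\alpha}{\alpha+\lambda-1}}+\sqrt{1+\frac{\alpha}{\alpha+\lambda-1}}\right).
\]
The extreme values are $C_1=(2\sqrt2-2)^{1/2}\approx0.910$ and $C_\infty=\sqrt2$.
\end{enumerate}
\end{theorem}

The effect of running LiRE several times is another question raised in \cite{MT}. For long lists, the next theorem shows that the worst-case gain is at most a constant factor.

\begin{theorem}\label{thm3}
Let $k=\min\{e,\ell\}\ge32$. There is a noiseless instance with $|\sIn|=m$, $1\le|s^*\setminus\sIn|\le e$, and all RIP constants at most $2.5\,k^{-1/4}$, on which a step of LiRE at any position selects the feature it has just deleted. LiRE thus returns $\sIn$ after any number of passes, in whatever order the positions are visited.
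\end{theorem}

The matrices we construct are square, which \cite[Theorem~1]{MT} allows. Examples with $n<d$ follow by taking a direct sum with a wide matrix that has unit-norm columns and a smaller $\delta_t$. The added columns are orthogonal to $y$ and to the original columns, so they do not affect the selections analyzed below.

\section{Gaussian design matrices}\label{sec3}

The proof of Theorem~\ref{thm1} only involves supports close to $s^*$. It therefore applies even when $n$ is too small for a useful RIP of order $m$.

\begin{corollary}\label{cor3}
There is an absolute constant $C$ with the following property. Fix $s^*$ with $|s^*|=m<d$, let $\ell\ge e+1$, and let $\Phi$ have independent $\mathcal N(0,1/n)$ entries, where
\[
n\ge m+C\,\ell\sqrt{e+1}\,\log d .
\]
With probability at least $1-2d^{-\ell}$, one pass of LiRE on $y=\Phi x^*$ returns $s^*$, simultaneously for all $x^*$ with support $s^*$ and all $\sIn$ with $|\sIn|\le m$ and $|s^*\setminus\sIn|\le e$.
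\end{corollary}

The initial estimate may depend on $\Phi$ and $y$, so any baseline algorithm is allowed. With $\ell=e+1=o((m/\log d)^{2/3})$, the correction stage needs only $(1+o(1))m$ measurements.

\section{Analysis}\label{sec4}

Fix $s^*$, $\gamma\in(0,1)$ and $\sigma>0$. Consider a set $s$ with $|s|=m-1$ and $1\le|s^*\setminus s|\le K$, and a set $L$ of size $\ell$ disjoint from $s$. Put
\[
Q=L\cup(s^*\setminus s),\qquad A=\sigma^{-1}(I-P_s)\Phi_Q,\qquad E=A^\sT A-I .
\]
We call $\Phi$ \emph{$(\gamma,\sigma)$-regular} if $\|E\|\le\gamma$ for all such $s$ and $L$.

\begin{lemma}\label{lem1}
If $\delta_t\le\delta$ and $0<\delta<1/2$, then $\Phi$ is $(\gamma,\sigma)$-regular with $\gamma=\delta/(1-\delta)$ and $\sigma^2=1-\delta^2$.
\end{lemma}

\begin{proof}
If $p$ and $q$ have disjoint supports of total size at most $t$, then
\begin{equation}\label{angle}
|\langle\Phi p,\Phi q\rangle|\le\delta\,\|\Phi p\|\,\|\Phi q\|.
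\end{equation}
To see this, scale so that $\|\Phi p\|=\|\Phi q\|=1$ and $\omega=\langle\Phi p,\Phi q\rangle\ge0$. Since $\|p+q\|=\|p-q\|$, we get
\[
\frac{1+\omega}{1-\omega}=\frac{\|\Phi(p+q)\|^2}{\|\Phi(p-q)\|^2}\le\frac{1+\delta}{1-\delta},
\]
so $\omega\le\delta$.

Now let $p$ be supported on $Q$. Put $H=Q\setminus L$, $\alpha_1=\|\Phi p_L\|$ and $\alpha_2=\|\Phi p_H\|$. Each of $s\cup L$, $s\cup H$ and $L\cup H$ has size at most $t$. Hence \eqref{angle} gives
\[
\|P_s\Phi p\|\le\delta(\alpha_1+\alpha_2),\qquad
\|\Phi p\|^2\ge\alpha_1^2+\alpha_2^2-2\delta\alpha_1\alpha_2\ge\tfrac{1-\delta}{2}(\alpha_1+\alpha_2)^2 .
\]
It follows that
\[
(1+\delta)\|p\|^2\ge\|(I-P_s)\Phi p\|^2\ge\Bigl(1-\frac{2\delta^2}{1-\delta}\Bigr)\|\Phi p\|^2\ge(1+\delta)(1-2\delta)\|p\|^2 .
\]
The two outer constants are $\sigma^2(1+\gamma)$ and $\sigma^2(1-\gamma)$.
\end{proof}

The next three statements concern one step of LiRE on a $(\gamma,\sigma)$-regular matrix, at which $U=s^*\setminus s$ satisfies $1\le|U|\le K$. Let $L$ be the list, and split $Q$ into
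\[
V=U\cap L,\qquad H=U\setminus L,\qquad W=L\setminus U,
\]
of sizes $v$, $h$, $w$. These are the listed true features, the unlisted true features, and the listed wrong features.

Regard $x=x^*_U$ as a vector indexed by $Q$. The residual divided by $\sigma$ is $r=Ax+\nu$, where $\nu=\sigma^{-1}(I-P_s)z$. Up to a common factor, the correlations on $Q$ are the entries of $c=A^\sT r$. Let $\hat x$ hold the regression coefficients on $L$ and vanish on $H$. Eliminating the coefficients on $s$ shows that $\hat x$ minimizes $\|r-A\hat x\|$ among vectors supported on $L$. Thus $(\hat x+E\hat x)_L=c_L$. Finally, put
\[
b=\hat x-x_L,\qquad X=\|x_H\|,\qquad N=\|\hat x\|_\infty,\qquad
\beta=\frac{\gamma}{\sqrt{1-\gamma^2}},\qquad\varepsilon=\frac{\|z\|}{\sigma\sqrt{1-\gamma}} .
\]

\begin{lemma}\label{lem2}
The following inequalities hold.
\begin{enumerate}
\item[(a)] $\|b\|\le\beta X+\varepsilon$.
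\item[(b)] $\|c-x\|\le\gamma\|x\|+\sqrt{1-\gamma^2}\,\varepsilon$.
\item[(c)] $\|c_H\|_\infty\le(1+\gamma)N$ and $\|c_H\|^2\le D(1+\gamma)^2N^2+\mu(h)\|c_W\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $b=b'+b''$, where $b'$ and $b''$ are the coefficient vectors of the regressions of $Ax_H$ and of $\nu$ on the columns of $A$ in $L$. The singular values of $A$ are at least $\sqrt{1-\gamma}$, so $\|b''\|\le\varepsilon$. The normal equations for $b'$ read
\begin{equation}\label{normal}
b'=\bigl(E(x_H-b')\bigr)_L .
\end{equation}
Hence $\|b'\|^2\le\gamma^2(X^2+\|b'\|^2)$, that is, $\|b'\|\le\beta X$.

(b) We have $c-x=Ex+A^\sT\nu$, $\|A\|\le\sqrt{1+\gamma}$, and $\|\nu\|\le\sqrt{1-\gamma}\,\varepsilon$.

(c) Let $\tau=\min_{i\in L}|c_i|$. The definition of the list gives $\|c_H\|_\infty\le\tau$. Moreover,
\[
\tau\sqrt\ell\le\|c_L\|\le(1+\gamma)\|\hat x\|\le(1+\gamma)N\sqrt\ell,
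\]
which proves the first claim. Next, $h-w=|U|-\ell\le K-\ell$. In both cases of the definition of $\mu$, this implies $h\le D+\mu(h)w$. Therefore $\|c_H\|^2\le h\tau^2\le D\tau^2+\mu(h)\|c_W\|^2$.
\end{proof}

\begin{proposition}\label{prop1}
Let $\Gamma=\Gamma(\gamma)$. If $\Gamma<1$ and
\begin{equation}\label{noise}
\frac{2(1+\gamma)}{1-\Gamma}\,\varepsilon<(1-\gamma)\,x_{\min},
\end{equation}
then $r\neq0$ and the step selects a feature of $U$.
\end{proposition}

\begin{proof}
First, $\|r\|\ge\sqrt{1-\gamma}\,(x_{\min}-\varepsilon)>0$. Suppose that the selected feature $j$ lies in $W$. Then $N=|b_j|\le\|b\|$ and
\begin{equation}\label{wrong}
|x_i|\le|b_j|+|b_i|\qquad(i\in V).
\end{equation}
Consequently $\|x_V\|\le\sqrt v\,|b_j|+\|b_V\|\le\sqrt{v+1}\,\|b\|$.

Put $Y=X+\varepsilon/\beta$, so that $\|b\|\le\beta Y$ by Lemma~\ref{lem2}(a). If $h\ge1$, then $v+1\le K$ and hence $\|x\|\le\sqrt{1+K\beta^2}\,Y$. Using $x_W=0$, $\mu\le1$, and parts (c) and (b) of Lemma~\ref{lem2}, we obtain
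\begin{align*}
X&\le\|c_H\|+\|(c-x)_H\|\\
&\le(1+\gamma)\sqrt D\,N+\|(c-x)_W\|+\|(c-x)_H\|\\
&\le(1+\gamma)\sqrt D\,\beta Y+\sqrt2\,\|c-x\|\\
&\le\Bigl((1+\gamma)\beta\sqrt D+\sqrt2\,\gamma\sqrt{1+K\beta^2}\Bigr)Y+\sqrt{2(1-\gamma^2)}\,\varepsilon\\
&=\Gamma Y+\sqrt{2(1-\gamma^2)}\,\varepsilon .
\end{align*}
The resulting bound is trivial if $h=0$, since then $X=0$. Substituting $X=Y-\varepsilon/\beta$ gives
\begin{equation}\label{bbound}
\|b\|\le\beta Y\le\frac{1+\sqrt2\gamma}{1-\Gamma}\,\varepsilon .
\end{equation}

If $V\neq\emptyset$, then \eqref{wrong} and \eqref{bbound} give $x_{\min}\le\sqrt2\|b\|\le(\sqrt2+2\gamma)\varepsilon/(1-\Gamma)$. This contradicts \eqref{noise}.

If $V=\emptyset$, then $x=x_H$ and $h\ge1$. By Lemma~\ref{lem2}(b),(c),
\[
(1-\gamma)\sqrt h\,x_{\min}\le(1-\gamma)X\le\|c_H\|+\varepsilon\le\sqrt h\,(1+\gamma)(\|b\|+\varepsilon).
\]
Since $\sqrt2\gamma\le\Gamma$, inequality \eqref{bbound} gives $\|b\|+\varepsilon\le2\varepsilon/(1-\Gamma)$. This again contradicts \eqref{noise}.
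\end{proof}

The sharp constant needs one more observation. Correlation between $V$ and $H$ helps to keep $H$ off the list, but it leaves less room for either set to correlate with $W$. The angle $\theta$ measures this tradeoff.

\begin{proposition}\label{prop2}
Let $z=0$ and $\gamma\le1/3$. Then $r\ne0$. If the step selects a feature of $W$, then
\[
F(\gamma)\ge\frac{1-3\gamma}{(1+\gamma)(1+2\beta)} .
\]
\end{proposition}

\begin{proof}
Clearly $r=Ax\neq0$. Let $j\in W$ be selected, so that $N=|b_j|$. We have $X>0$, since otherwise $b=0$, $N=0$ and $x=\hat x=0$. Define $\theta\in[0,\pi/2]$ by
\[
|\langle x_H,Ex_V\rangle|=\gamma X\|x_V\|\cos\theta,
\]
with $\theta=\pi/2$ if $V=\emptyset$. The vector $Ex_V$ has norm at most $\gamma\|x_V\|$, and its component along $x_H$ has length $\gamma\|x_V\|\cos\theta$. By the symmetry of $E$, the same holds with $V$ and $H$ exchanged. Therefore
\begin{equation}\label{sine}
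\|(Ex_V)_W\|\le\gamma\|x_V\|\sin\theta,\qquad\|(Ex_H)_W\|\le\gamma X\sin\theta .
\end{equation}
By Lemma~\ref{lem2}(a) and $v\le K-h$,
\begin{equation}\label{xV}
\|x_V\|\le\sqrt{K-h}\,N+\beta X .
\end{equation}
Since $c_W=(Ex)_W$, these inequalities give $\|c_W\|\le\gamma\sqrt{K-h}\,N\sin\theta+\gamma(1+\beta)X$. Lemma~\ref{lem2}(c) and the triangle inequality in $\mathbb R^2$ then yield
\begin{equation}\label{cH}
\|c_H\|\le(1+\gamma)N\sqrt{D+\mu(h)\gamma^2(K-h)\sin^2\theta}+\gamma(1+\beta)X .
\end{equation}

The identity $\langle x_H,c\rangle=X^2+\langle x_H,Ex_H\rangle+\langle x_H,Ex_V\rangle$ implies
\[
(1-\gamma)X\le\|c_H\|+\gamma\|x_V\|\cos\theta .
\]
Insert \eqref{xV} and \eqref{cH}, and use $\beta\le1/2$. With $B=B(\gamma,h,\theta)$ we get
\begin{equation}\label{first}
(1-3\gamma)X\le(1+\gamma)NB .
\end{equation}
On the other hand, \eqref{normal} and \eqref{sine} give
\begin{equation}\label{second}
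N\le\|(Ex_H)_W\|+\gamma\|b\|\le\gamma(\sin\theta+\beta)X .
\end{equation}
Together, \eqref{first} and \eqref{second} show that $1-3\gamma\le(1+\gamma)(\gamma B\sin\theta+\beta\gamma B)$. Finally, $\gamma B\sin\theta\le F(\gamma)$ and $\gamma B\le\sqrt2\,\gamma B(\gamma,h,\pi/4)\le2F(\gamma)$.
\end{proof}

The passage from one step to a full pass is the same as in \cite{MT}.

\begin{lemma}\label{lem3}
Suppose that every step with $1\le|s^*\setminus s|\le K$ has a nonzero residual and selects a feature of $s^*\setminus s$. If $|s^*\setminus\sIn|\le e$, then one pass returns $\sOut\supseteq s^*$.
\end{lemma}

\begin{proof}
If at most $e$ true features are missing before a step, then $|s^*\setminus s|\le K$. Either $s^*\subseteq s$, or the step inserts a true feature. In both cases the number of missing features does not increase. So if $s^*\subseteq s$ at some step, the output contains $s^*$. Otherwise all $m$ steps are carried out and fill the $m$ positions with distinct elements of $s^*$, and $\sOut=s^*$.
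\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Take $\gamma$ and $\sigma$ from Lemma~\ref{lem1}. Then $(1-\gamma)/(1+\gamma)=1-2\delta$ and $\varepsilon\le\|z\|/\sqrt{1-2\delta}$. Thus \eqref{cond} implies \eqref{noise}, and Proposition~\ref{prop1} and Lemma~\ref{lem3} apply.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor2}]
Let $p=\sqrt{\ell/K}\le1$ and $\psi=(1-\delta)(1-2\delta)/(1+\delta)^2$. The first inequality in \eqref{old} gives $\delta a<1-\delta$. The second then gives $a<(1+p)(1-\delta)/(1+\delta-\delta^2)$. Since $(1-\delta-\delta^2)/(1+\delta-\delta^2)\le(1-\delta)/(1+\delta)$, we obtain
\begin{equation}\label{psi}
\sqrt{2K}\,\delta<(1+p)\psi .
\end{equation}
The function $\psi$ is decreasing, with $\psi(1/3)=1/8$ and $\psi(1/4)=0.24$. If $e=0$, then \eqref{psi} forces $\delta<1/3$, and the proof of Corollary~\ref{cor1} gives $\Gamma<1$.

Let $e\ge1$. Then \eqref{psi} forces $\delta<1/4$. We have
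\[
\Gamma=\frac{\delta\sqrt D}{(1-\delta)\sqrt{1-2\delta}}+\frac{\sqrt2\,\delta}{1-\delta}\sqrt{1+\frac{K\delta^2}{1-2\delta}} .
\]
By \eqref{psi}, $K\delta^2\le2\psi^2$ and $D\delta^2\le\frac12(1+p)^3(1-p)\psi^2\le\frac{27}{32}\psi^2$. We also use $\sqrt{1+2u}\le1+u$ and $1-2\delta\le(1-\delta)^2\le(1+\delta)^{-2}$. This gives
\[
\Gamma\le0.919\,\frac{1-\delta}{(1+\delta)^2}+\frac{\sqrt2\,\delta}{1-\delta}+\frac{\sqrt2\,\delta}{(1+\delta)^7}.
\]
The last term is at most $\sqrt2\cdot6^6/7^7<0.0802$. The sum of the first two is convex on $[0,1/4]$. It equals $0.919$ at $0$ and is less than $0.913$ at $1/4$. Hence $\Gamma<0.9992$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor3}]
Let $n'=n-m+1$. For $q\le n'$, all singular values of a standard Gaussian $n'\times q$ matrix lie within $\sqrt q+a$ of $\sqrt{n'}$, except with probability at most $2\exp(-a^2/2)$ \cite[Theorem~II.13]{DS}.

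Fix a pair $(s,L)$ as in the definition of regularity and condition on $\Phi_s$. In an orthonormal basis of the range of $I-P_s$, the matrix $\sqrt n(I-P_s)\Phi_Q$ is standard Gaussian, with $n'$ rows and $|Q|\le2\ell$ columns. The set $s$ is determined by $s^*\setminus s$ and $s\setminus s^*$, which have sizes $i$ and $i-1$ for some $1\le i\le K$. So there are at most $d^{2K+\ell}\le d^{3\ell}$ pairs.

Take $a=\sqrt{8\ell\log d}$, $\sigma^2=n'/n$ and $\xi=(\sqrt{2\ell}+a)/\sqrt{n'}$. With probability at least $1-2d^{-\ell}$, every pair has $\|E\|\le2\xi+\xi^2$. For large $C$ this is at most $\gamma=1/(2+(2e)^{1/4})$. Since $D=0$, the proof of Corollary~\ref{cor1} gives $\Gamma(\gamma)<1$. Proposition~\ref{prop1} and Lemma~\ref{lem3} finish the proof.
\end{proof}

We turn to the counterexamples. From here on, $E$ denotes a symmetric $d\times d$ matrix with zero diagonal and $\|E\|<1$, and $\Phi=(I+E)^{1/2}$. This $\Phi$ has unit-norm columns, and all its RIP constants are at most $\|E\|$.

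\begin{lemma}\label{lem4}
Let $1\le e\le m$ and $0<\delta<1$. Then $\delta^*(m,e,\ell)\le\delta$ in each of the following cases.
\begin{enumerate}
\item[(a)] $\delta\sqrt D>1$.
\item[(b)] There are $\theta\in[\pi/4,\pi/2]$ and positive integers $v,h,w'$ with $v+h=e$ and $v+w'+1=\ell$ such that
\[
\tau_0:=\min\bigl\{1-v^{-1/2}-\delta^2,\ \delta\sqrt{v/w'}\,\sin\theta\bigr\}>0
\]
and
\begin{equation}\label{bad}
\delta\sin\theta\,\bigl(\delta\sqrt v\cos\theta+\tau_0\sqrt h\bigr)>1 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Partition the features into $\sIn$, $V$, $H$, $W'$ and $\{j\}$, with $|\sIn|=m$ and $|V|+|H|=e$. The rows and columns of $E$ indexed by $\sIn$ vanish. The signal is the sum of a vector $x$ with support $V\cup H$ and the indicator of the last $m-e$ entries of $\sIn$. At the first step the correlations are then $c=(I+E)x$. Since $|s^*|=m$ and the first position is not revisited, it suffices to show that this step selects $j$.

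(a) Take $|V|=\ell-1$, $|H|=D$, $W'=\emptyset$, and $E=\delta(\bu_j\bu_H^\sT+\bu_H\bu_j^\sT)$. Let $x=a\one_V+\one_H$ with $1<a<\delta\sqrt D$. The correlations are $a$ on $V$, $1$ on $H$, and $\delta\sqrt D$ at $j$. So the list is $V\cup\{j\}$. The columns in the regression are orthonormal, and $j$ is selected.

(b) Let $V,H,W'$ have sizes $v,h,w'$, and put $E=\delta(M+M^\sT)$ with
\[
M=\bu_V(-\cos\theta\,\bu_H+\sin\theta\,\bu_{W'})^\sT+\bu_j(\sin\theta\,\bu_H+\cos\theta\,\bu_{W'})^\sT .
\]
On the span of $\bu_V,\bu_H,\bu_{W'},\bu_j$ we have $E^2=\delta^2I$, and $E$ vanishes on the orthogonal complement. Thus $\|E\|=\delta$. For $x=\one_V+X\bu_H$, the correlations are
\[
1-\frac{\delta X\cos\theta}{\sqrt v}\ \text{ on }V,\qquad
\frac{X-\delta\sqrt v\cos\theta}{\sqrt h}\ \text{ on }H,\qquad
\delta\sqrt{\frac{v}{w'}}\,\sin\theta\ \text{ on }W',\qquad
\delta X\sin\theta\ \text{ at }j .
\]
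Let $X_0=\max\{1/(\delta\sin\theta),\ \delta\sqrt v\cos\theta\}$ and consider $X=X_0$. The value on $V$ lies in $[\tau_0,1]$, because $\cot\theta\le1$. The value on $H$ lies in $[0,\tau_0)$, by \eqref{bad}. The value on $W'$ is at least $\tau_0$, and the value at $j$ is at least $1$. Hence, for $X$ slightly larger than $X_0$, the list is $L=V\cup W'\cup\{j\}$, the value on $V$ lies in $(0,1]$, and $\delta X\sin\theta>1$.

The vector $b=Ex_H=\delta X(-\cos\theta\,\bu_V+\sin\theta\,\bu_j)$ is supported on $L$, and $Eb=\delta^2x_H$ vanishes on $L$. So $b$ solves the normal equations \eqref{normal}, and $\hat x=\one_V+b$. The coefficients are $1-\delta X\cos\theta/\sqrt v\in(0,1]$ on $V$, zero on $W'$, and $\delta X\sin\theta>1$ at $j$. Thus $j$ is selected.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
The definition of $F$ shows that $F(\rho)/\rho$ is nondecreasing and that
\begin{equation}\label{Fbounds}
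\max\bigl\{\rho\sqrt D,\ \tfrac12\rho^2\sqrt K\bigr\}\le F(\rho)\le\rho\sqrt D+2\rho^2\sqrt K .
\end{equation}
Hence $\rho_*=\Theta((D+\sqrt K)^{-1/2})$ and $\rho_*^2\le2/\sqrt K$. For $D>0$ we also get
\begin{equation}\label{short}
1-2\sqrt K/D\le\rho_*\sqrt D\le1 .
\end{equation}
Fix $\kappa\in(0,1)$. All estimates below are uniform in $m$ and $\ell$.

\emph{Lower bound on $\delta^*$.} Let $\delta_t\le\delta=(1-\kappa)\rho_*$. For large $e$, the constant $\gamma$ of Lemma~\ref{lem1} is at most $(1-\kappa/2)\rho_*$. Hence $F(\gamma)\le1-\kappa/2$. Since $\gamma\to0$, Proposition~\ref{prop2} excludes wrong selections for large $e$. Lemma~\ref{lem3} gives $\delta^*\ge(1-\kappa)\rho_*$.

\emph{Upper bound on $\delta^*$.} Let $\delta=(1+\kappa)\rho_*$. We show that Lemma~\ref{lem4} applies for large $e$. Let $(h_0,\theta)$ attain the maximum defining $F(\rho_*)$. The maximized expression is nondecreasing in $\theta$ on $[0,\pi/4]$, so we may assume $\theta\ge\pi/4$.

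\noindent\textbf{Case 1:} $D\ge K^{2/3}$. By \eqref{short}, $\delta\sqrt D\to1+\kappa$, and Lemma~\ref{lem4}(a) applies.

\noindent\textbf{Case 2:} $\ell\le K$ and $D<K^{2/3}$. Here $\mu\equiv1$, so we may take $h_0=0$. Choose
\[
w'=\lceil\rho_*^2K\sin^2\theta\rceil,\qquad h=D+w',\qquad v=e-h .
\]
Then $v+w'+1=\ell$. The quantity $\rho_*^2K$ tends to infinity and is at most $2\sqrt K$. Hence $v\sim K$, $\delta\sqrt{v/w'}\sin\theta\to1+\kappa$, and $\tau_0\to1$. The left-hand side of \eqref{bad} is therefore at least
\[
(1+\kappa-o(1))\,\rho_*\sin\theta\;B(\rho_*,0,\theta)=1+\kappa-o(1).
\]

\noindent\textbf{Case 3:} $\ell>K$. Now $D=0$ and $1=F(\rho_*)\le2\rho_*^2\sqrt{K-h_0}$, so $K-h_0\ge K/16$. Choose
\[
h=\lceil h_0+K^{2/3}\rceil,\qquad v=e-h,\qquad w'=h+\ell-K .
\]
Then $v+w'+1=\ell$ and $v\sim K-h_0$. Since $\delta\sqrt{v/w'}=O(K^{-1/12})$, the second term attains the minimum defining $\tau_0$ for large $e$. Also $h/w'=\mu(h)\ge\mu(h_0)$. The left-hand side of \eqref{bad} is therefore at least
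\[
\delta^2\sqrt v\,\sin\theta\,\bigl(\cos\theta+\sqrt{\mu(h_0)}\sin\theta\bigr)=(1+\kappa)^2-o(1).
\]

In all three cases $\delta^*\le(1+\kappa)\rho_*$ for large $e$. As $\kappa$ is arbitrary, $\delta^*\sim\rho_*$.

Statement (a) follows from \eqref{short}. In (b) we have $\rho_*\sqrt D\to0$, so deleting $D$ from $B$ changes $F(\rho_*)$ by $o(1)$. Moreover,
\[
\max_{0\le\theta\le\pi/2}\ \sin\theta\,(\cos\theta+\sqrt\mu\sin\theta)=\tfrac12\bigl(\sqrt\mu+\sqrt{1+\mu}\bigr).
\]
Setting $h=\alpha K$, we obtain
\[
1+o(1)=\rho_*^2\sqrt K\,\max_{0\le\alpha\le1}\tfrac12\sqrt{1-\alpha}\,\Bigl(\sqrt{\mu(\alpha K)}+\sqrt{1+\mu(\alpha K)}\Bigr).
\]
For $\lambda>1$, $\mu(\alpha K)$ converges uniformly to $\alpha/(\alpha+\lambda-1)$. For $\lambda=1$, it is at most $1$ and tends to $1$ for each $\alpha>0$. In both cases the maximum tends to $C_\lambda^{-2}$.
\end{proof}

In the last construction, deleting a wrong feature $j$ keeps half of a set $H$ of true features off the list. That half depends on $j$, and it is chosen so that $j$ receives the largest coefficient again.

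\begin{proof}[Proof of Theorem~\ref{thm3}]
Let $h$ be the largest power of two with $2h\le k$. Put $v=h-2$ and $\delta=(8/v)^{1/4}$. Then $h\ge16$ and $v\ge7h/8>7k/32$, so $\delta<\min\{1,\,2.5k^{-1/4}\}$. Partition the features into sets $V,H,J,W,T$ with
\[
|V|=v,\quad|H|=h,\quad|J|=2h-2,\quad|W|=\ell-1-v-h/2,\quad|T|=m-|J| .
\]
Let $\sIn=T\cup J$ and $s^*=T\cup V\cup H$. Both sets have size $m$, and $2h-2\le e$ true features are missing.

Take the $h-1$ nonconstant rows of the Sylvester--Hadamard matrix of order $h$, together with their negatives. Normalize them to unit length, regard them as vectors supported on $H$, and label them $a_j$, $j\in J$. Define $\bar\jmath$ by $a_{\bar\jmath}=-a_j$. Each $a_j$ has entries $\pm h^{-1/2}$ on $H$, half of each sign. Also $\sum_ja_j=0$, and $\bu_H\bu_H^\sT+\frac12\sum_ja_ja_j^\sT$ is the coordinate projection onto $H$. For a small $\alpha>0$, put
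\[
M=-\bu_V\bu_H^\sT+\frac1{\sqrt2}\sum_{j\in J}\bu_ja_j^\sT,\qquad
E=\delta(M+M^\sT)+\frac{\alpha}{\sqrt v}\bigl(\bu_V\one_{J\cup W}^\sT+\one_{J\cup W}\bu_V^\sT\bigr).
\]
The matrix $M^\sT M$ is the coordinate projection onto $H$, so $\|E\|\to\delta$ as $\alpha\to0$. Thus the claimed RIP bound holds for small $\alpha$. The signal is $x^*=x+\Lambda\one_T$, where
\[
x=\one_V+X\bu_H,\qquad X=\delta\sqrt v+\alpha\sqrt h/2,
\]
and $\Lambda>0$ is chosen last.

\emph{Deleting $j\in J$.} The columns in $T\cup J\cup W$ are orthonormal. The vector $(I+E)x$ equals $\alpha$ on $J\cup W$ and $\alpha/2$ on $H$. Hence the residual is $\Phi(x-\alpha\one_{J\setminus\{j\}})$. Since $\sum_{j'\ne j}a_{j'}=-a_j$, its correlations are
\[
1-\delta^2+O(\alpha)\ \text{ on }V,\qquad
\alpha\ \text{ on }W\cup\{j\},\qquad
\alpha\Bigl(\frac12+\frac{\delta\,(a_j)_i}{\sqrt2}\Bigr)\in(0,\alpha)\ \text{ at }i\in H .
\]
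Let $H_+$ and $H_-$ be the halves of $H$ on which $a_j$ is positive and negative. For small $\alpha>0$, the list is $V\cup W\cup\{j\}\cup H_+$. The regression therefore uses all features outside $H_-$.

For this fixed set of features, the regression coefficients are continuous in $\alpha$, so we compute them at $\alpha=0$. The omitted part of the signal is $x_{H_-}=\frac X2(\bu_H-a_j)$. Put
\[
b=Ex_{H_-}=-\frac{\delta X}{2}\Bigl(\bu_V+\frac{\bu_j-\bu_{\bar\jmath}}{\sqrt2}\Bigr).
\]
Then $b$ vanishes on $H_-$, while $Eb=\delta^2x_{H_-}$ is supported on $H_-$. So $(I+E)(x_{H_-}-b)$ vanishes outside $H_-$, and the regression vector is $x^*-x_{H_-}+b$. Its entries on the list are
\[
1-\frac{\delta^2}{2}\ \text{ on }V,\qquad 0\ \text{ on }W,\qquad
\delta\sqrt{\frac vh}\ \text{ on }H_+,\qquad
-\frac{\delta^2\sqrt v}{2\sqrt2}=-1\ \text{ at }j .
\]
The entry at $j$ has strictly the largest magnitude. Fix $\alpha>0$ small enough that this remains true for all $j\in J$. Then every deleted $j\in J$ is selected again.

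\emph{Deleting $i\in T$.} Column $i$ is orthogonal to all other columns. Its correlation and its regression coefficient both equal $\Lambda$. The correlations of the competing features, and their coefficients in any of the finitely many possible regressions, do not depend on $\Lambda$. So $i$ is listed and selected again once $\Lambda$ is large enough.
\end{proof}

\section{Concluding Remarks}\label{sec5}

We determined the asymptotic RIP threshold of one pass of LiRE for every list size. If the list falls short of the number of errors by a constant fraction, the threshold has order $e^{-1/2}$. Once $\ell\ge e-O(\sqrt e)$, it has order $e^{-1/4}$, and further passes do not change this order. The following questions remain open.
\begin{itemize}
\item For bounded $\ell$, Theorem~\ref{thm3} does not exclude that repeated passes succeed under a RIP constant independent of $e$. The answer may depend on the order in which positions are visited.
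\item Theorem~\ref{thm2} is asymptotic and noiseless. We have not determined $\delta^*(m,e,\ell)$ for each finite $e$, nor the best constant in the noise condition \eqref{cond}.
\item We do not know whether the power $e^{3/2}$ obtained from Corollary~\ref{cor3} is necessary for Gaussian designs.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{MT} M. Mehrabi and A. Tchamkerten, ``Error-correction for sparse support recovery algorithms,'' arXiv:2103.03801, 2021; short version in \emph{Proc. IEEE ISIT}, 2021.

\bibitem{Mo} Q. Mo, ``A sharp restricted isometry constant bound of orthogonal matching pursuit,'' arXiv preprint, 2015.

\bibitem{Wen} J. Wen, Z. Zhou, J. Wang, X. Tang, and Q. Mo, ``A sharp condition for exact support recovery with orthogonal matching pursuit,'' \emph{IEEE Trans. Signal Process.}, 2017; arXiv:1512.07248.

\bibitem{GC} H. Ge and W. Chen, ``A sharp recovery condition for sparse signals with partial support information via orthogonal matching pursuit,'' arXiv:1706.09607, 2017.

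\bibitem{CSVS} S. Chatterjee, D. Sundman, M. Vehkaper\"a, and M. Skoglund, ``Projection-based and look-ahead strategies for atom selection,'' \emph{IEEE Trans. Signal Process.}, 2012; arXiv:1111.2001.

\bibitem{gOMP} J. Wang, S. Kwon, and B. Shim, ``Generalized orthogonal matching pursuit,'' \emph{IEEE Trans. Signal Process.}, 2012; arXiv:1111.6664.

\bibitem{CG} W. Chen and H. Ge, ``A sharp bound on RIC in generalized orthogonal matching pursuit,'' arXiv:1604.03306, 2016.

\bibitem{WZLT} J. Wen, Z. Zhou, D. Li, and X. Tang, ``A novel sufficient condition for generalized orthogonal matching pursuit,'' arXiv:1603.01507, 2016.

\bibitem{CT} E. J. Cand\`es and T. Tao, ``Decoding by linear programming,'' \emph{IEEE Trans. Inf. Theory}, 2005.

\bibitem{NT} D. Needell and J. A. Tropp, ``CoSaMP: Iterative signal recovery from incomplete and inaccurate samples,'' \emph{Appl. Comput. Harmon. Anal.}, 2009.

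\bibitem{DM} W. Dai and O. Milenkovic, ``Subspace pursuit for compressive sensing signal reconstruction,'' \emph{IEEE Trans. Inf. Theory}, 2009.

\bibitem{JTD} P. Jain, A. Tewari, and I. S. Dhillon, ``Orthogonal matching pursuit with replacement,'' arXiv:1106.2774, 2011.

\bibitem{Fou} S. Foucart, ``Hard thresholding pursuit: An algorithm for compressive sensing,'' \emph{SIAM J. Numer. Anal.}, 2011.

\bibitem{CW} L.-H. Chang and J.-Y. Wu, ``An improved RIP-based performance guarantee for sparse signal recovery via orthogonal matching pursuit,'' \emph{IEEE Trans. Inf. Theory}, 2014; arXiv:1401.0578.

\bibitem{HSID} C. Herzet, C. Soussen, J. Idier, and R. Gribonval, ``Exact recovery conditions for sparse representations with partial support information,'' \emph{IEEE Trans. Inf. Theory}, 2013; arXiv:1305.4008.

\bibitem{MS} Q. Mo and Y. Shen, ``A remark on the restricted isometry property in orthogonal matching pursuit,'' \emph{IEEE Trans. Inf. Theory}, 2012; arXiv:1201.2733.

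\bibitem{DS} K. R. Davidson and S. J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~I, North-Holland, 2001.

\end{thebibliography}

\end{document}
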